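# Exactly Optimal Iterative Methods for Feedback-Type Linear Equations under Gain and Phase Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a feedback-type linear equation can be solved when its components are accessed through matrix–vector products, without adjoints. The components are noncommuting complex matrices of unrestricted size. They range over a compact matrix convex class on which the equation is uniquely solvable, such as a class given by gain bounds and the small phase condition. Cost is counted in rounds of parallel products. We prove that the optimal worst-case convergence factor of all adaptive randomized algorithms is the largest radius at which the equation becomes singular along a matrix function with at most one simple pole and boundary values in the class. Every larger factor is achieved by a stationary iteration, certified by numerical-radius contraction with memory. For networks of components with lens-shaped gain–phase bounds, one product per component per round suffices. For a loop of two symmetric lenses with opposite phase centers, the optimal factor and an optimal iteration are obtained in closed form.

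**Key words:** Feedback-type equation, small phase theory, numerical radius, optimal convergence factor, matrix convexity.

## 1 Introduction

The signals in a feedback loop with components $G,H\in\mathbb C^{n\times n}$ satisfy

$$\begin{bmatrix}I&H\\-G&I\end{bmatrix}\begin{bmatrix}u_1\\u_2\end{bmatrix}=\begin{bmatrix}w_1\\w_2\end{bmatrix}.\tag{1}$$

For large systems, products with $G$ and $H$ are often the only affordable operations, and bounds on gains and phases are the available prior information.

The small gain condition guarantees that (1) is solvable and supplies a fixed-point iteration. The small phase condition [2] also guarantees solvability, and Xie, Chen and Qiu [1] recently found an iteration to go with it. They make (1) accretive with a constant $2\times2$ preconditioner, and then take a step whose iteration matrix has numerical radius below one. They leave the fastest choice of parameters open. A more basic question is what the best possible convergence factor is, given the gain and phase information, and which method has it.

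For one matrix with a prescribed numerical range, the optimal factor of polynomial methods comes from a conformal map [3,4]. Lower bounds for general one-matrix algorithms go back to Nemirovsky [5]. Order-optimal bounds for randomized algorithms were proved in [6,7], and in [8] for normal matrices with an angular eigenvalue gap. These results do not cover algorithms that use $G$ and $H$ separately. Robust control offers a second line of work, in which linear time-invariant algorithms are synthesized by matrix inequalities or interpolation [9,10,11]. For several nonlinear oracles, the recent synthesis in [12] relies on local search or alternation, and it does not give a lower bound for all algorithms.

This paper answers the question. There are three main results.

1. For every interconnection and every compact matrix convex class on which it is uniquely solvable, Theorem 1 identifies the exact optimal factor $\rho_\star$ of adaptive randomized algorithms. Once memory is allowed, the certificate of [1] certifies every factor above $\rho_\star$. For (1), the resulting iteration uses two products with each component per round.
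2. For every such network whose components have lens-shaped gain–phase bounds, Theorem 2 achieves every factor above $\rho_\star$ with one product per component per round. The method is a small gain iteration in filtered variables.
3. For two symmetric lenses with opposite phase centers, Theorem 3 gives $\rho_\star$ in closed form. It depends only on the gain product $\kappa$ and the larger lens angle $\delta$. For fixed $\delta>0$ and $\kappa\to\infty$, we get $1-\rho_\star\sim2\kappa^{-\pi/(2\pi-\delta)}$. The corresponding gap for the iteration of [1] is at most $8/(1+\kappa)$, whatever its parameters.

Exactness refers to rounds and to the worst case over all dimensions. An algorithm making $k$ products uses at most $k$ rounds. Hence, for (1), the total number of products is asymptotically optimal within a factor $4$ in general and $2$ for lenses.

Several ideas are borrowed. Constant multipliers that certify invertibility of a pencil appear in [13], and matrix convex separation in [14]. Convex synthesis through strict positive realness, with a dual involving frequency-dependent uncertainty, was developed for rank-one uncertainty in [15,16]. The random rotation in the lower bound follows [17,6,7]. Multipliers and wave variables are classical [18,19].

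Section 2 fixes the model. Section 3 presents the general theory, and Section 4 treats networks under phase conditions. Section 5 works out the closed-form case, and Section 6 concludes. The three longer proofs are in the appendices.

*Notation:* $W(A)$ and $w(A)$ are the numerical range and radius, $\operatorname{Re}A=(A+A^*)/2$, and $j=\sqrt{-1}$. The open unit disk and the unit circle are $\mathbb D$ and $\mathbb T$, and $\int$ denotes the mean over $\zeta\in\mathbb T$. The Hardy spaces on $\mathbb D$ are $H^2$ and $H^\infty$. The Poisson kernel is $\pi_\rho(\zeta)=(1-\rho^2)/|1-\rho\zeta|^2$. For $M>0$, let $\|x\|_M=\|M^{1/2}x\|$. A constant matrix $D$ acts on block vectors as $D\otimes I$.

## 2 Preliminaries

For $\beta-\alpha\le\pi$, we say that $A$ has phases in $[\alpha,\beta]$ if $W(A)$ lies in the sector

$$\Sigma[\alpha,\beta]=\{te^{j\phi}:t\ge0,\ \alpha\le\phi\le\beta\}.$$

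By the small phase theorem [2], (1) is uniquely solvable if the sum of the phase intervals of $G$ and $H$ lies in $(-\pi,\pi)$.

**Definition 1.** A *class* $\mathcal C=(\mathcal C_n)_{n\ge1}$ consists of nonempty compact sets $\mathcal C_n$ of tuples $\Delta=(\Delta_1,\dots,\Delta_m)$ of $n\times n$ matrices. It is closed under direct sums and under $\Delta\mapsto V^*\Delta V$ for isometries $V$.

Classes are the compact matrix convex sets [14]. Norm bounds define a class. One may add any consistent collection of phase bounds, closed convex bounds on numerical ranges, and joint conditions such as $\operatorname{Re}G\le\operatorname{Re}H$.

A class is bounded uniformly in $n$, because $\|\Delta_i\|\le2w(\Delta_i)$ and $\mathcal C_1$ is bounded. If $V$ and $\Delta\in\mathcal C$ are bounded random elements of fixed sizes, then

$$\mathbb E\,V^*V=I\quad\Longrightarrow\quad\mathbb E\,V^*\Delta V\in\mathcal C.\tag{2}$$

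Indeed, by Carathéodory's theorem the mean of $(V^*V,V^*\Delta V)$ is a finite convex combination, so $\mathbb E\,V^*\Delta V$ is a compression of a direct sum.

A *pencil* is an expression $T(\Delta)=T_0\otimes I+\sum_{i=1}^mT_i\otimes\Delta_i$ with $T_i\in\mathbb C^{d\times d}$. We study

$$T(\Delta)x=w,\qquad\Delta\in\mathcal C.\tag{3}$$

Equation (1) is the case $d=m=2$ and $\Delta=(G,H)$.

**Definition 2.** A *$k$-round algorithm* knows $T$, $\mathcal C$, $n$ and $w$. In each of $k$ rounds it chooses at most $B$ vectors in $\mathbb C^n$ and receives their products with all the $\Delta_i$. It then returns a vector $\hat x$. The width $B$ is arbitrary but independent of $n$. All choices may depend measurably on earlier answers and on a random seed.

We use standard facts on analytic functions [20]. An analytic function on $\mathbb D$ with nonnegative real part is outer unless it vanishes identically. An $H^\infty$ function divided by an outer function lies in $H^\infty$ if the quotient is bounded on $\mathbb T$. We also use the Herglotz formula and two of its consequences.

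**Lemma 1.** Let $F(\zeta)=\sum_lF_l\zeta^l$ be a matrix function analytic near $\overline{\mathbb D}$, with $\operatorname{Re}F\ge0$ on $\overline{\mathbb D}$. For $|z|<1$ and $l\ge1$,

$$F(z)=F_0-\operatorname{Re}F_0+\int\frac{\zeta+z}{\zeta-z}\operatorname{Re}F(\zeta),$$

$$\|F_l\|\le2\|\operatorname{Re}F_0\|,\qquad\operatorname{Re}F(z)\ge\frac{1-|z|}{1+|z|}\operatorname{Re}F_0.$$

## 3 Numerical-radius Contraction with Memory and Optimal Convergence

### 3.1 Accretive splittings

The condition $w(A)<\rho$ says that $\operatorname{Re}(I-zA)>0$ for $|z|\le1/\rho$. In this form it extends to polynomials of higher degree.

**Definition 3.** Let $0<\rho<1$. A *$\rho$-splitting* of (3) is a polynomial

$$P(z,\Delta)=P_0+\sum_{l=1}^Nz^lP_l(\Delta),$$

where $P_0\in\mathbb C^{d\times d}$ and $P_1,\dots,P_N$ are pencils, such that

(i) $P(1,\cdot)=DT(\cdot)$ coefficientwise, for some $D\in\mathbb C^{d\times d}$;

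(ii) $\operatorname{Re}P(z,\Delta)>0$ for all $|z|\le1/\rho$ and $\Delta\in\mathcal C$.

It suffices to check (ii) for $|z|=1/\rho$, by the Poisson formula. It also suffices to take $\Delta\in\mathcal C_d$, because the $d$ blocks of a test vector span at most $d$ dimensions. By compactness, the positivity is then uniform over $\mathcal C$.

The associated iteration starts from $x(k)=0$ for $k<0$ and reads

$$P_0\,x(k)=Dw-\sum_{l=1}^NP_l(\Delta)\,x(k-l),\qquad k\ge0.\tag{4}$$

With earlier products stored, $x(k)$ costs $k$ rounds of $d$ products per component. For sectorial $G$, the method of [1] corresponds to $P=I-z(I-DT)$ with a particular $D$.

**Lemma 2.** If $P$ is a $\rho$-splitting and $M=\operatorname{Re}P_0$, then (3) has a unique solution $x^\star$, and

$$\|x(k)-x^\star\|_M\le\frac{2\rho^{k+1}}{1-\rho}\,\|Dw\|_{M^{-1}}.$$

**Proof.** The matrix $DT(\Delta)$ is strictly accretive, hence invertible. Write $P(z,\Delta)^{-1}=\sum_lQ_lz^l$. The generating function of (4) is $P^{-1}Dw/(1-z)$, so $x^\star-x(k)=\sum_{l>k}Q_lDw$.

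After congruence by $M^{-1/2}$ we have $P_0=I+jS$ with $S$ Hermitian. Then $\operatorname{Re}Q_0=(I+S^2)^{-1}\le I$. Since $\operatorname{Re}P^{-1}>0$ for $|z|\le1/\rho$, Lemma 1 gives $\|Q_l\|\le2\rho^l$. ∎

### 3.2 The optimal convergence factor

**Definition 4.** A *symbol* of size $r$ is a measurable function $\Delta(\cdot):\mathbb T\to\mathcal C_r$ such that every $\zeta\Delta_i(\zeta)$ lies in $H^\infty$. It extends to $\mathbb D$ with at most a simple pole at $0$. It is *singular at $\rho$* if $\det T(\Delta(\rho))=0$. The *critical radius* is

$$\rho_\star=\sup\{\rho\in(0,1):\text{some symbol is singular at }\rho\},$$

with $\sup\emptyset=0$.

In system terms, a symbol is a frequency response that obeys the prescribed bounds and anticipates its input by one step.

**Example 1.** Let $T(\Delta)=\Delta$ with $W(\Delta)\subset\Omega$, where $\Omega$ is compact, convex, not a point, and does not contain $0$. A conformal map of $\mathbb D$ onto the exterior of $\Omega$, with its pole at $0$, is a symbol. The modulus of its zero is the classical factor of [3,4].

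The next lemma shows that symbols are the only obstruction to splittings.

**Lemma 3.** Let $0<\rho<1$. If a $\rho$-splitting exists, then no symbol is singular at $\rho$. If none exists, then some symbol of size at most $d$ is singular at $\rho$.

**Proof.** See Appendix A. ∎

**Theorem 1.** Let $T(\Delta)$ be nonsingular for every $\Delta$ in a class $\mathcal C$. Then $\rho_\star<1$, and the following statements hold.

(i) For $\rho\in(0,1)$, a $\rho$-splitting exists if and only if $\rho>\rho_\star$. Thus every factor above $\rho_\star$ is achieved by an iteration (4), uniformly in $n$ and $\Delta$.

(ii) For every $k\ge0$, every $\varepsilon\in(0,1)$ and every $k$-round algorithm, there are $n$, $\Delta\in\mathcal C_n$ and a unit vector $w$ such that, with probability at least $1-\varepsilon$,

$$\|w-T(\Delta)\hat x\|\ge(1-\varepsilon)\,\rho_\star^{\,k+1}.$$

**Proof.** A symbol of size $r$ satisfies $\Delta(\rho)=\int(\zeta/\rho)\Delta\,\pi_\rho$. This differs from $\int\Delta\,\pi_\rho\in\mathcal C_r$ by at most a constant times $\int|\zeta/\rho-1|\pi_\rho$, which tends to $0$ as $\rho\to1$. The inverse of $T$ is bounded on $\mathcal C_1,\dots,\mathcal C_d$. Hence, for $\rho$ near $1$, no symbol of size at most $d$ is singular at $\rho$. By Lemma 3, splittings exist for these $\rho$, and $\rho_\star<1$.

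A $\rho$-splitting remains one when $\rho$ increases. By compactness, it also remains one when $\rho$ decreases slightly. Lemma 3 now gives (i). It also gives a symbol singular at $\rho_\star$ whenever $\rho_\star>0$. Appendix B derives (ii) from this symbol. ∎

In particular, Theorem 1 applies to (1) under the small phase condition with any finite gain bounds. The optimal factor is then decided by $2\times2$ symbols.

### 3.3 The role of memory

Let $\rho_0$ be the best weighted norm contraction factor without memory:

$$\rho_0=\inf_{D,\ M>0}\ \sup_{\Delta\in\mathcal C}\|I-DT(\Delta)\|_M,$$

where $D$ and $M$ are $d\times d$. Let $\rho_{\rm adj}$ be the critical radius for the class of tuples $(\Delta,\Delta^*)$. By Theorem 1, it is the optimal factor when adjoint products are available too.

**Corollary 1.** Under the assumption of Theorem 1:

(i) $\dfrac{\rho_0}{1+\sqrt{1-\rho_0^2}}\le\rho_{\rm adj}\le\rho_\star\le\rho_0<1$.

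(ii) If $N\ge5$, $\rho<1$ and $\rho\,(1-3N^{-1}\ln N)>\rho_\star$, then there is a $\rho$-splitting of degree at most $N$.

**Proof.** (i) The polynomial $M(I-z(I-DT))$ shows that $\rho_\star\le\rho_0$. A splitting for $\mathcal C$ is also one for the class with adjoints, so $\rho_{\rm adj}\le\rho_\star$.

Now take a $\rho$-splitting with adjoints, normalized by congruence so that $P_0=I+jS$. Put $\lambda=(1+\rho^2)/(1-\rho^2)$. On $\mathbb T$, the function $(\zeta+\rho)/(\zeta-\rho)-\lambda$ has modulus $2\rho/(1-\rho^2)$. Lemma 1, applied to $P(\zeta/\rho)$, gives

$$\|P(1)-(\lambda I+jS)\|\le\frac{2\rho}{1-\rho^2}.$$

Multiply by $(\lambda I+jS)^{-1}$, whose norm is at most $1/\lambda$, and undo the congruence. This yields $\rho_0\le2\rho/(1+\rho^2)$. Let $\rho\downarrow\rho_{\rm adj}$ and solve for $\rho_{\rm adj}$.

(ii) Put $q=1-3N^{-1}\ln N$ and take a normalized $q\rho$-splitting. By Lemma 1, $\|P_l(\Delta)\|\le2(q\rho)^l$, and $\operatorname{Re}P>\frac{1-q}2I$ on $|z|=1/\rho$. Replace $z^l$ by $z^N$ for every $l>N$. This preserves $P(1)$ and changes $P$ on that circle by at most $4q^{N+1}/(1-q)$. Since $8q^N\le8N^{-3}\le(1-q)^2$, positivity survives. ∎

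**Remark 1.** By (i), memory, adaptivity, randomization, parallel products and adjoints together never gain more than Chebyshev acceleration gains for a positive definite matrix. By (ii), memory $N$ is enough to come within relative distance $O(N^{-1}\ln N)$ of $\rho_\star$. For fixed $\rho$ and $N$, finding a splitting is a convex feasibility problem that does not involve $n$.

## 4 Optimal Iterative Methods for Networks under Phase Conditions

We now reduce the cost to one product per component per round, which is the cost of a step in [1].

**Definition 5.** Let $-\pi<\alpha\le0\le\beta<\pi$ and $\beta-\alpha\le\pi$. The *lens class* is

$$\mathcal L[\alpha,\beta]=\{\Delta:W(\Delta-\Delta^*\Delta)\subset\Sigma[\alpha,\beta]\}.$$

Write $\Sigma=\Sigma[\alpha,\beta]$, and let $\Sigma^\circ=\Sigma[\beta-\frac\pi2,\alpha+\frac\pi2]$ be its dual sector. Membership in $\mathcal L[\alpha,\beta]$ means that

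$$\operatorname{Re}(\bar\omega\Delta)\ge(\operatorname{Re}\omega)\,\Delta^*\Delta\qquad\text{for all }\omega\in\Sigma^\circ.$$

Here $\operatorname{Re}\omega\ge0$, with strict inequality for some $\omega$, so this is a class.

Its members have phases in $[\alpha,\beta]$. Its scalars fill the lens bounded by two circular arcs from $0$ to $1$. The intervals $[0,0]$, $[-\frac\pi2,\frac\pi2]$ and $[0,\frac\pi2]$ give, respectively, $0\le\Delta\le I$, the disk $\|2\Delta-I\|\le1$, and a half disk.

A quasi-sectorial matrix is unitarily similar to the direct sum of a zero matrix and a sectorial one [2]. So if its phases lie in $(\alpha,\beta)$, it belongs to $\gamma\mathcal L[\alpha,\beta]$ for all large gains $\gamma$.

Consider the network

$$u=Ky+w,\qquad y_i=\Delta_iu_i,\qquad\Delta_i\in\mathcal L[\alpha_i,\beta_i],\quad i=1,\dots,m.\tag{5}$$

The matrix $K\in\mathbb C^{m\times m}$ is arbitrary and absorbs the gains and phase centers. This is (3) with $T(\Delta)=I-K\operatorname{diag}(\Delta_i)$. Every equation (1) with quasi-sectorial components satisfying the small phase condition belongs to a uniquely solvable family (5).

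A *multiplier* for a lens is an analytic function $f:\mathbb D\to\Sigma^\circ$ with $c=\operatorname{Re}f(0)>0$. It has no zeros in $\mathbb D$. Fix $\rho\in(0,1)$. For vectors $u,y$, put $p=u-y$ and define the waves

$$a=\frac{f(\rho)p+f(0)y}{\sqrt c},\qquad b=\frac{f(\rho)p-\overline{f(0)}\,y}{\sqrt c}.\tag{6}$$

Let $Q_f(u,y)=\|a\|^2-\rho^2\|b\|^2$. With $\xi=f(\rho)p+j(\operatorname{Im}f(0))y$, we have

$$Q_f=(1-\rho^2)\Big(\frac{\|\xi\|^2}{c}+c\|y\|^2\Big)+2(1+\rho^2)\operatorname{Re}\xi^*y.$$

Thus $Q_f$ is convex and positively homogeneous in $f$.

The key step is that these scalar multipliers detect every pair $(u,y)$ that no symbol can interpolate.

**Lemma 4.** Let $u,y\in\mathbb C^r$. If $Q_f(u,y)\ge0$ for every multiplier $f$, then some symbol with values in $\mathcal L[\alpha,\beta]$ satisfies $\Delta(\rho)u=y$.

**Proof.** See Appendix C. ∎

Suppose that multipliers $f_1,\dots,f_m$ satisfy

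$$\sum_{i=1}^mQ_{f_i}\big((Ky)_i,y_i\big)<0\qquad\text{for all }0\ne y\in\mathbb C^m.\tag{7}$$

On the subspace $u=Ky$, the map $y\mapsto b$ is then bijective, and $a=\Theta b$ with $\|\Theta\|<\rho$. The change of variables (6) is invertible. Hence $u=Ky+w$ is equivalent to

$$a=\Theta b+\Phi w\tag{8}$$

for constant $m\times m$ matrices $\Theta$ and $\Phi$.

**Algorithm 1.** Write $f_i(\rho z)=\sum_lf_{i,l}z^l$ and $c_i=\operatorname{Re}f_i(0)$. Set all signals to zero for $k<0$. For $k=0,1,\dots$:

1. $a(k)=\Theta b(k-1)+\Phi w$.
2. $u_i(k)=f_{i,0}^{-1}\big(\sqrt{c_i}\,a_i(k)-\sum_{l\ge1}f_{i,l}\,p_i(k-l)\big)$.
3. $y_i(k)=\Delta_iu_i(k)$.
4. $p_i(k)=u_i(k)-y_i(k)$ and $b_i(k)=a_i(k)-2\sqrt{c_i}\,y_i(k)$.

**Theorem 2.** Let (5) be uniquely solvable for all members of its lens classes, and let $\rho_\star<\rho<1$. Then the following statements hold.

(i) There are polynomial multipliers satisfying (7), with $\operatorname{Re}f_i>0$ on $\overline{\mathbb D}$.

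(ii) For such multipliers, Algorithm 1 satisfies $\|u(k)-u^\star\|\le C\rho^k\|w\|$, where $C$ is independent of $n$, $\Delta$, $w$ and $k$.

**Proof.** (i) Let $\mathcal Q(f)$ be the Hermitian matrix of the form in (7). By the convexity of $Q_f$, the set of all $\mathcal Q(f)+A$ with $A>0$ is open and convex.

Suppose that (7) has no solution. Then this set omits $0$, and separation gives $\Gamma\ge0$, $\Gamma\ne0$, with $\operatorname{tr}\Gamma\mathcal Q(f)\ge0$ for all $f$. Factoring $\Gamma$ gives vectors $y_1,\dots,y_m\in\mathbb C^m$, not all zero, such that

$$\sum_iQ_{f_i}(u_i,y_i)\ge0\quad\text{for all }f,\qquad\text{where }u=Ky.$$

The $f_i$ can be scaled separately, so every term is nonnegative. Lemma 4 provides symbols with $\Delta_i(\rho)u_i=y_i$. Then $u\ne0$ and $T(\Delta(\rho))u=0$, which contradicts $\rho>\rho_\star$.

Hence (7) has a solution. Replace each $f_i$ by a Fejér mean of high order, and add a small constant multiplier. The values stay in the dual sector, and the strict inequality (7) persists.

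(ii) Let $\mathcal A(z)u$ and $\mathcal B(z)u$ be the waves (6), with $y_i=\Delta_iu_i$ and with $f_i(\rho)$ replaced by $f_i(\rho z)$. The generating function $U(z)$ of the iterates satisfies

$$E(z)U(z)=\frac{\Phi w}{1-z},\qquad E(z)=\mathcal A(z)-z\Theta\mathcal B(z).$$

By (8), $E(1)=\Phi T(\Delta)$. For $|z|\le1/\rho$,

$$\|\mathcal Au\|^2-\|\mathcal Bu\|^2=4\sum_i\operatorname{Re}\big(\overline{f_i(\rho z)}\,p_i^*y_i\big)\ge0,$$

because $p_i^*y_i\in\Sigma[\alpha_i,\beta_i]$. Therefore

$$\|E(z)u\|\ge(1-|z|\,\|\Theta\|)\,\|\mathcal A(z)u\|.\tag{9}$$

The two waves determine $y_i$ and $f_i(\rho z)p_i$, and $|f_i|$ is bounded below. So $\|u\|\le C'\|\mathcal A(z)u\|$. Thus $E(z)^{-1}$ is bounded for $|z|\le1/\rho$, uniformly in $\Delta$, and its Taylor coefficients are $O(\rho^l)$. Summing the tail as in Lemma 2 completes the proof. ∎

**Remark 2.** Algorithm 1 is a small gain iteration: the filtered components are contractions, and $\|\Theta\|<\rho$. Theorems 1 and 2 together show that, for lens networks, no algorithm has a better factor than the infimum over these iterations.

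## 5 Case Study

### 5.1 A loop with opposite phase centers

Consider (1) with

$$G\in\gamma_Ge^{j\theta}\mathcal L[-\tfrac{\delta_G}2,\tfrac{\delta_G}2],\qquad H\in\gamma_He^{-j\theta}\mathcal L[-\tfrac{\delta_H}2,\tfrac{\delta_H}2],\tag{10}$$

where $\gamma_G,\gamma_H>0$ and $\delta_G,\delta_H\in[0,\pi]$. Put

$$\kappa=\gamma_G\gamma_H,\qquad\delta=\max\{\delta_G,\delta_H\},\qquad\nu=1-\delta/\pi.$$

Rescaling $u_2$ and $w_2$ turns (1) into (5) with $K=-gJ$, where $g=\sqrt\kappa$ and $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$.

**Theorem 3.** For the class (10), the optimal factor is $\rho_\star=(R-1)/(R+1)$, where $R>1$ is the unique solution of

$$\kappa=t\,(R+R^{-1})-t^2-1,\qquad t=\min\Big\{R^\nu,\ \frac{R+R^{-1}}2\Big\}.\tag{11}$$

Run Algorithm 1 with $\rho=\rho_\star$ and with the nonpolynomial multipliers

$$f_1(\zeta)=f_2(\zeta)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{\mu},\qquad\mu=\frac{\ln t}{\ln R}.$$

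Then $\|u(k)-u^\star\|\le C(k+1)^2\rho_\star^k\|w\|$, uniformly over the class.

**Proof.** The right side of (11) is the maximum of $t(R+R^{-1})-t^2-1$ over $0<t\le R^\nu$. It increases continuously and strictly from $0$ to $\infty$, so $R$ is well defined. Put $\rho=(R-1)/(R+1)$.

*Upper bound.* Since $0\le\mu\le\nu$, the function $f=f_1=f_2$ is a multiplier for both lenses. It satisfies $f(0)=1$ and $f(\rho)=1/t$. Substitution in (6) and (8) gives

$$\Phi=2\big((t+1)I+gJ\big)^{-1},\qquad\Theta=-\tfrac12\Phi\big((t-1)I-gJ\big).$$

By (11),

$$\|\Theta\|^2=\frac{(t-1)^2+\kappa}{(t+1)^2+\kappa}=\frac{R+R^{-1}-2}{R+R^{-1}+2}=\rho^2.$$

For $|z|<1/\rho$ we have $\|\mathcal A(z)u\|^2\ge|f(\rho z)|^2\|p\|^2+\|y\|^2$ and $|f(\rho z)|\ge(1-\rho|z|)/2$. So (9) yields

$$\|E(z)^{-1}\|\le C'(1-\rho|z|)^{-2}.$$

In particular, $T$ is nonsingular on the class. Cauchy's estimate on the circle $\rho|z|=l/(l+1)$ bounds the $l$th coefficient of $E^{-1}$ by $O(l^2\rho^l)$. This gives the stated error bound with $\rho$ in place of $\rho_\star$. Theorem 1(ii) then implies $\rho_\star\le\rho$.

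*Lower bound.* Since $\det T=\det(I+\kappa\Delta_1\Delta_2)$, we may assume $\delta_G=\delta$. Let $s=(1+\zeta)/(1-\zeta)$. This maps $\mathbb T$ to the imaginary axis, $0$ to $1$, and $\rho$ to $R$. Put

$$A_1=R(R-t),\qquad A_2=tR-1,\qquad\eta=A_2/A_1.$$

Then $A_1+A_2=R^2-1$ and $A_1A_2=\kappa R^2$. Moreover $0<\eta\le1$, and either $\eta=1$ or $t=R^\nu$. Define

$$h(s)=1-\eta^2s^2-(1-\eta^2)s^{1+\nu},$$

$$\Delta_1=\frac1{h(s)}\begin{bmatrix}1\\\eta s\end{bmatrix}\begin{bmatrix}1&-\eta s\end{bmatrix},\qquad\Delta_2=\frac1{1-s^2}\begin{bmatrix}s\\-1\end{bmatrix}\begin{bmatrix}-s&-1\end{bmatrix}.$$

On the imaginary axis, $\Delta_2$ is an orthogonal projection, so it lies in every lens class. There $\Delta_1=\Pi/(1+\chi)$, where $\Pi$ is an orthogonal projection and $\chi$ is a nonnegative multiple of $-s^{1+\nu}$. The latter has argument $\pm\delta/2$. Since $\Delta_1-\Delta_1^*\Delta_1=\bar\chi\,\Pi/|1+\chi|^2$, the matrix $\Delta_1$ lies in its lens class.

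For $0<|\arg s|<\pi/2$, the imaginary parts of $s^2$ and $s^{1+\nu}$ are nonzero and have the same sign. On the imaginary axis, $\operatorname{Re}h\ge1$. Hence the only zero of $h$ in the closed right half-plane is the simple zero $s=1$. Both matrices are bounded as $s\to\infty$. So $(\Delta_1,\Delta_2)$ is a symbol.

At $s=R$ we have $h=-(A_1\eta^2+A_2)=-A_2(1+\eta)$ and $1-s^2=-A_1(1+\eta)$. Therefore

$$\operatorname{tr}\Delta_1\Delta_2=\frac{-(1+\eta)^2R^2}{h(R)(1-R^2)}=-\frac{R^2}{A_1A_2}=-\frac1\kappa.$$

The product has rank one, so $\det(I+\kappa\Delta_1\Delta_2)=0$. Thus $\rho_\star\ge\rho$. ∎

The phases of $G$ and $H$ add in the solvability condition, but only the larger angle enters (11). For fixed $\delta$ and $\kappa\to\infty$,

$$1-\rho_\star\sim2\kappa^{-\pi/(2\pi-\delta)}\quad(\delta>0),\qquad1-\rho_\star\sim\kappa^{-1/2}\quad(\delta=0).$$

### 5.2 Comparison with memoryless iterations

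For sectorial $G$, the iteration of [1] has the form $x\leftarrow x+D(w-Tx)$ with a $2\times2$ matrix $D$. Let $\kappa\ge1$, and take

$$G=\operatorname{diag}(g^{-1},g,g^{-1},g),\qquad H=\operatorname{diag}(0,0,g,g).$$

This pair lies in (10) with $\theta=0$ and $\gamma_G=\gamma_H=g$, for all angles. Suppose that $I-DT$ has spectral radius $1-\varepsilon<1$. Then every eigenvalue $\lambda$ of $DT$ satisfies $|\lambda|\ge\varepsilon$ and $|\lambda|^2\le2\operatorname{Re}\lambda$.

The matrix $DT$ splits into four $2\times2$ blocks. Their determinants are $\det D$ times $1$, $1$, $2$ and $1+\kappa$. The trace of each block has modulus at most $2/\varepsilon$ times that of its determinant. The trace is affine in $(G,H)$, so the fourth trace is a signed sum of the first three. The eigenvalues of the fourth block therefore satisfy

$$(1+\kappa)|\det D|=|\lambda_1\lambda_2|\le\operatorname{Re}(\lambda_1+\lambda_2)\le8|\det D|/\varepsilon.$$

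Hence $\varepsilon\le8/(1+\kappa)$, even if $D$ is tuned to this instance.

For $\kappa=10^4$, this means more than $2800$ rounds per decimal digit. The optimal values $\ln10/\ln(1/\rho_\star)$ from (11), rounded, are as follows.

| $\delta$ | $0$ | $\pi/4$ | $\pi/2$ | $3\pi/4$ | $\pi$ |
|---|---|---|---|---|---|
| Rounds per digit | 230 | 263 | 551 | 1831 | 11515 |

## 6 Conclusion

We determined the optimal convergence factor per round for feedback-type equations over compact matrix convex classes. Numerical-radius contraction with memory certifies every factor above it, and a single singular symbol rules out every factor below it. For lens networks, one product per component per round suffices. Two questions remain open: the exact factor per individual product, and a description of all classes for which one product per round is enough.

## Appendix A: Proof of Lemma 3

Let $P$ be a $\rho$-splitting and $\Delta(\cdot)$ a symbol. The function $P(\zeta/\rho,\Delta(\zeta))$ lies in $H^\infty$, because $P_0$ does not involve $\Delta$. Its real part is positive definite on $\mathbb T$. By the Poisson formula, the same holds at $\zeta=\rho$, where the function equals $DT(\Delta(\rho))$. So the symbol is not singular at $\rho$.

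Now suppose that no $\rho$-splitting exists.

*Separation.* Let $\mathcal F$ be the complex linear space of functions $F(\zeta,\Delta)=P(\zeta/\rho,\Delta)$, where $P$ has the form in Definition 3, has any degree, and satisfies condition (i). Consider the compact set

$$Z=\mathbb T\times\mathcal C_d\times\{x\in(\mathbb C^d)^d:\|x\|=1\}.$$

No function $\operatorname{Re}x^*F(\zeta,\Delta)x$ with $F\in\mathcal F$ is strictly positive on $Z$. The Hahn–Banach and Riesz theorems give a probability measure on $Z$ that annihilates all these functions. Since $\mathcal F$ is a complex space, $\mathbb E\,x^*Fx=0$ for all $F\in\mathcal F$.

Let $X$ be the matrix whose columns are the blocks of $x$. Then $x^*(L\otimes\Delta_i)x=\operatorname{tr}(X^*\Delta_iXL^{\mathsf T})$. For all $L,D\in\mathbb C^{d\times d}$, the space $\mathcal F$ contains

$$(\zeta^l-\rho^l)L\otimes I\quad(l\ge1),\qquad(\zeta^l-\rho\zeta^{l-1})L\otimes\Delta_i\quad(l\ge2),$$

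and $DT_0\otimes I+(\zeta/\rho)\sum_iDT_i\otimes\Delta_i$. With $\Gamma=\mathbb E\,X^*X$, we obtain

$$\mathbb E[\zeta^lX^*X]=\rho^l\Gamma\qquad(l\ge0),\tag{A.1}$$

$$\mathbb E[(\zeta^l-\rho\zeta^{l-1})X^*\Delta_iX]=0\qquad(l\ge2),\tag{A.2}$$

$$\Gamma T_0^{\mathsf T}+\rho^{-1}\sum_i\mathbb E[\zeta X^*\Delta_iX]\,T_i^{\mathsf T}=0.\tag{A.3}$$

*Construction of the symbol.* Equation (A.1) and its adjoint give all the Fourier coefficients of $\pi_\rho\Gamma$. Since $\operatorname{tr}X^*X=1$, it follows that $\zeta$ has density $\pi_\rho$ and that $\mathbb E[X^*X\mid\zeta]=\Gamma$.

Write $\Gamma=Y^*Y$, where $Y\in\mathbb C^{r\times d}$ has full row rank and $1\le r\le d$. Put $V=XY^\dagger$, with $Y^\dagger$ the Moore–Penrose inverse. Almost surely $X$ vanishes on the kernel of $\Gamma$, so $X=VY$. Also $\mathbb E[V^*V\mid\zeta]=I_r$. By (2),

$$\widehat\Delta(\zeta)=\mathbb E[V^*\Delta V\mid\zeta]\in\mathcal C_r\quad\text{almost everywhere}.$$

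Fix $i$, and let $C_l=\int\zeta^l\widehat\Delta_i\pi_\rho$. By (A.2), $C_l=\rho C_{l-1}$ for $l\ge2$. Since $(1+\rho^2-\rho\zeta-\rho\zeta^{-1})\pi_\rho=1-\rho^2$, we get for $l\ge2$

$$(1-\rho^2)\int\zeta^l\widehat\Delta_i=(C_l-\rho C_{l-1})-\rho(C_{l+1}-\rho C_l)=0.$$

So $\widehat\Delta$ is a symbol.

*Singularity.* The Poisson formula gives $C_1=\rho\widehat\Delta_i(\rho)$. Cancelling the injective factor $Y^*$ in (A.3) leaves

$$YT_0^{\mathsf T}+\sum_i\widehat\Delta_i(\rho)\,YT_i^{\mathsf T}=0.$$

The stacked columns of $Y$ thus form a nonzero null vector of $T(\widehat\Delta(\rho))$. ∎

## Appendix B: Proof of Theorem 1(ii)

We may assume $\rho=\rho_\star>0$. Take a symbol of size $r$ and a unit vector $v$ with $v^*T(\Delta(\rho))=0$. A splitting exists for some larger factor, so $T^{-1}$ is uniformly bounded on $\mathcal C$.

*A hard instance.* For $n_0\ge1$ and $0\le t\le k+1$, let

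$$\mathcal V_t=\operatorname{span}\{\zeta^l\mathbb C^r:-t\le l\le n_0\}\subset L^2(\mathbb T;\mathbb C^r),\qquad\mathcal V=\mathcal V_{k+1}.$$

Let $\Delta^0$ be the compression to $\mathcal V$ of multiplication by $\Delta(\zeta)$. It belongs to $\mathcal C$, by (2) with $V$ the evaluation at a uniformly random point of $\mathbb T$. Since the pole is at most simple,

$$\Delta_i^0\,\mathcal V_t\subset\mathcal V_{t+1}\qquad(t\le k).\tag{B.1}$$

Let $w^0$ be the unit vector obtained by normalizing $\sum_{l=0}^{n_0}\rho^l\zeta^lv$. Then $v^*w^0(\rho)\to(1-\rho^2)^{-1/2}$ as $n_0\to\infty$.

Let $x\in\mathcal V_k^d$ have a residual $e=w^0-T(\Delta^0)x$ of norm at most $1$. Then $\|x\|$ is bounded independently of $n_0$. The function $\varphi(\zeta)=T(\Delta(\zeta))x(\zeta)$ is therefore bounded in $\zeta^{-k-1}H^2$, and it satisfies $v^*\varphi(\rho)=0$. Its truncation at degree $n_0$ is $T(\Delta^0)x$. Hence

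$$v^*e(\rho)=v^*w^0(\rho)+O(\rho^{n_0}).$$

By the Cauchy–Schwarz inequality, $|v^*e(\rho)|\le\|e\|\,\rho^{-k-1}(1-\rho^2)^{-1/2}$. We can thus fix $n_0$ so that

$$\|w^0-T(\Delta^0)x\|\ge(1-\varepsilon/2)\rho^{k+1}\qquad\text{for all }x\in\mathcal V_k^d.\tag{B.2}$$

*Hiding the instance.* Let $U$ be a Haar unitary on $\mathcal V\otimes\mathbb C^{n_1}$. Give the algorithm

$$\Delta=U(\Delta^0\otimes I)U^*,\qquad w=U(w^0\otimes e_1),$$

where $U$ acts on each block. Fix the random seed.

We reveal $U$ on a growing subspace $\mathcal S$, initially $\mathcal V_0\otimes e_1$. In each round, first reveal $U^*q$ for all the queries $q$ of that round. Only then reveal $U$ on the vectors $(\Delta_i^0\otimes I)U^*q$, which determines the answers. At the end, reveal $U^*$ on the $d$ blocks of $\hat x$.

Each vector on which $U$ or $U^*$ is revealed is determined by what is already known. By Haar invariance, the unrevealed part of $U$ therefore stays uniform among the unitary maps $\mathcal S^\perp\to(U\mathcal S)^\perp$. So when $q\notin U\mathcal S$, the component of $U^*q$ in $\mathcal S^\perp$ has a uniform direction. We may generate this direction by projecting a fresh standard Gaussian vector onto $\mathcal S^\perp$. The effect is to enlarge $\mathcal S$ by that Gaussian vector.

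At most $kB+d$ Gaussian vectors are needed. Draw them in advance and view each as a $\dim\mathcal V\times n_1$ matrix. Let $\mathcal E\subset\mathbb C^{n_1}$ be the span of all their rows. The space $\mathcal V\otimes\mathcal E$ is invariant under $\Delta^0\otimes I$. By (B.1) and induction, after $t$ rounds

$$\mathcal S\subset\mathcal V_t\otimes e_1+\mathcal V\otimes\mathcal E.$$

Thus $U^*\hat x=x\otimes e_1+x'$, with $x\in\mathcal V_k^d$ and $x'\in(\mathcal V\otimes\mathcal E)^d$. Apply $U^*$ to the residual and project its blocks onto $\mathcal V\otimes\mathcal E^\perp$. By (B.2),

$$\|w-T(\Delta)\hat x\|\ge(1-\varepsilon/2)\rho^{k+1}\operatorname{dist}(e_1,\mathcal E).$$

The subspace $\mathcal E$ is uniformly distributed, so

$$\mathbb E[1-\operatorname{dist}(e_1,\mathcal E)^2]\le(kB+d)\dim\mathcal V/n_1.$$

For large $n_1$, Markov's inequality shows that the distance exceeds $1-\varepsilon/2$ with probability at least $1-\varepsilon$. This holds for every seed. By Fubini's theorem, some fixed $U$ has the required property. ∎

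## Appendix C: Proof of Lemma 4

In this appendix, $a$ and $b$ denote the waves (6) without the factor $c^{-1/2}$, and $\widetilde Q_f=\|a\|^2-\rho^2\|b\|^2$. For a multiplier, $\widetilde Q_f$ has the sign of $Q_f$.

*Reduction to an active multiplier.* For a constant multiplier $\omega$, the hypothesis reads

$$\rho\,\|\omega u-2(\operatorname{Re}\omega)y\|\le|\omega|\,\|u\|.$$

If $u=0$, then $y=0$, and the zero symbol works. Fix $u\ne0$. The set $O$ of all $y$ satisfying the hypothesis is compact, so each of its points lies on a segment between boundary points. Symbols form a convex set. We may therefore assume $y\in\partial O$.

Choose $y_k\to y$ and multipliers $f_k$ with $|f_k(0)|=1$ and $\widetilde Q_{f_k}(u,y_k)<0$. By Montel's theorem, a subsequence converges to an analytic $f:\mathbb D\to\Sigma^\circ$ with $\widetilde Q_f(u,y)\le0$. If $\operatorname{Re}f(0)=0$, then $f\equiv\pm j$, which gives $\widetilde Q_f=(1-\rho^2)\|u\|^2>0$. So $f$ is a multiplier. It minimizes $\widetilde Q_f(u,y)$, and $\|a\|=\rho\|b\|$.

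Write $f_0=f(0)$ and $c=\operatorname{Re}f_0$. Define

$$y(\zeta)=\frac{a-\rho b/\zeta}{2c},\qquad\xi(\zeta)=\frac{\bar f_0a+f_0\rho b/\zeta}{2c},\qquad y^\#(\zeta)=\frac{a^*-\rho\zeta b^*}{2c}.$$

Also put $p(\zeta)=\xi(\zeta)/f(\zeta)$ and $\sigma=y^\#\xi$. Then $y(\rho)=y$ and $p(\rho)=u-y$. On $\mathbb T$ we have $y^\#=y^*$ and

$$4c\operatorname{Re}\sigma=\|\xi+f_0y\|^2-\|\xi-\bar f_0y\|^2=\|a\|^2-\rho^2\|b\|^2=0.$$

So $\sigma=-j\tau$ on $\mathbb T$, where $\tau$ is a real trigonometric polynomial of degree at most one.

*The optimality condition.* Let $\tilde f$ be an outer function whose boundary argument is any measurable function with values in $[\beta-\frac\pi2,\alpha+\frac\pi2]$. Put $\psi=\log\tilde f-\log f$. Its imaginary part is bounded, so $\psi\in H^2$. For $0\le\epsilon<1$, the function $fe^{\epsilon\psi}$ is a multiplier. The derivative of $\widetilde Q_{fe^{\epsilon\psi}}(u,y)$ at $\epsilon=0$ is

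$$2\operatorname{Re}\big[\psi(\rho)(a-\rho^2b)^*\xi(\rho)+\psi(0)f_0(a^*y+\rho^2y^*b)\big].$$

Since $\|a\|=\rho\|b\|$, we have $a^*y+\rho^2y^*b=-(1-\rho^2)a^*b/(2c)$. The residue of $\sigma$ at $0$ is $\sigma_{-1}=\rho f_0a^*b/(4c^2)$. Hence the derivative equals

$$4c\operatorname{Re}\big[\psi(\rho)\sigma(\rho)-(\rho^{-1}-\rho)\psi(0)\sigma_{-1}\big]=4c\operatorname{Re}\int\psi\sigma\pi_\rho=4c\int\tau\,(\arg\tilde f-\arg f)\,\pi_\rho.$$

This is nonnegative for every $\tilde f$. So, almost everywhere, $\arg f=\beta-\frac\pi2$ where $\tau>0$, and $\arg f=\alpha+\frac\pi2$ where $\tau<0$. It follows that

$$p(\zeta)^*y(\zeta)=j\tau/\bar f\in\Sigma\qquad\text{almost everywhere on }\mathbb T.\tag{C.1}$$

*Construction of the symbol.* Put

$$h=y^\#(y+p)=y^\#y+\sigma/f,\qquad\Delta=y\,y^\#/h.$$

The residues of $y(\zeta)$ and $p(\zeta)$ at $0$ cancel, so $h$ is analytic in $\mathbb D$.

We claim that $h$ is bounded. This is clear if $\tau\equiv0$, since then $\sigma\equiv0$. Otherwise $\arg f$ is either constant or a step function with two jumps, of size at most $\pi$, at zeros $\zeta_1,\zeta_2$ of $\tau$. In the latter case $f$ is a constant multiple of $((\zeta-\zeta_1)/(\zeta-\zeta_2))^\lambda$ for some real $\lambda$ with $|\lambda|\le1$. Since $\sigma$ vanishes at $\zeta_1$ and $\zeta_2$, the quotient $\sigma/f$ is bounded near $\mathbb T$. This proves the claim.

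As $u\ne0$, the waves $a,b$ are not both zero, so $y(\zeta)\ne0$ almost everywhere. By (C.1), on $\mathbb T$ we have $h=\|y(\zeta)\|^2(1+\chi)$ with $\bar\chi\in\Sigma$. The cone $\Sigma$ contains $1$ but not $-1$. So $h\not\equiv0$, and by the Poisson formula $h$ takes its values in a closed half-plane bounded by a line through $0$. Thus $h$ is outer.

On $\mathbb T$ we have $\Delta=\Pi/(1+\chi)$, where $\Pi$ is the orthogonal projection onto $y(\zeta)$. Therefore

$$\Delta-\Delta^*\Delta=\frac{\bar\chi}{|1+\chi|^2}\,\Pi,$$

and $\Delta(\zeta)\in\mathcal L[\alpha,\beta]$ almost everywhere. In particular, $\Delta$ is bounded on $\mathbb T$. The function $\zeta\Delta$ is a matrix polynomial divided by an outer function, so it lies in $H^\infty$. Hence $\Delta$ is a symbol.

Finally, $h(\rho)=y^\#(\rho)u\ne0$, which gives $\Delta(\rho)u=y$. ∎
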